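# A Short Convergence Proof for Fully Distributed Zero-Order Gradient Play in n-Cluster Games

Claude

*Autonomous unpublished manuscript*

**Abstract—** Tatarenko (CDC 2024) showed that a fully distributed zero-order gradient play finds the Nash equilibrium of a strongly monotone n-cluster game almost surely, with mean-square error $O(1/t)$ and iteration complexity $O(\frac1\varepsilon\ln\frac1\varepsilon)$. We give a short, self-contained proof of this theorem. The gradient estimator is analyzed by one integration by parts, applied to the cost composed with the projection onto the action set. Almost sure convergence then follows from the mean-square rate, without a martingale convergence theorem. The growth condition on the costs is not needed. We also make explicit the conditions that the original proof uses tacitly, and show that the statement fails without them.

## I. Introduction

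Networked systems often combine cooperation inside groups of agents with competition between the groups. An *n-cluster game* models this situation. The members of a cluster minimize the average of their costs, and this average depends also on the actions of the other clusters. The agents' task is to reach a Nash equilibrium between the clusters by local communication.

If gradients are available, strongly monotone games of this kind can be solved at a linear rate [6]. If only cost values are available, the method of [9] reaches a neighborhood of the equilibrium. The method of [17] converges to it, but its agents exchange estimates of joint actions. Tatarenko [12] proposed a procedure in which only scalar cost differences are exchanged. Theorem 1 of [12], our subject, gives its almost sure convergence, rate and complexity.

The proof in [12] is the only one we know. It splits the gradient estimator into a consensus error, an estimator at a possibly infeasible Gaussian point, and a projection error. The last two are controlled by [15, Proposition 1] and [14, Lemma 2], which involve the costs outside the action set and need a growth condition at infinity. The proof also uses an estimate on shrunk sets from [13], and a supermartingale lemma and Chung's lemma from [10]. Among the closest analyses, [14] treats neither consensus nor projected queries, and the later work [16] again separates a smoothed game, a smoothing bias and a projection error.

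Our proof uses none of these results. It rests on two observations.

- The agents sample the function $J_i\circ\mathcal P_\Omega$, the cluster cost composed with the projection. This function is globally Lipschitz and equals $J_i$ near the current state. The first property bounds the second moment of the estimator, and the two together bound its bias. No smoothed game, separate projection error or growth condition appears.
- Once the mean-square rate is known, the squared error increases by only $O(t^{-3/2})$ per step in expectation. These increases are summable, which gives almost sure convergence.

The tools themselves are classical. Gaussian integration by parts is Stein's identity [11]. Bounded second moments of two-point estimators of Lipschitz functions go back to [1], [8], and composing an objective with a projection is a known device in derivative-free optimization [4]. The induction giving the rate is the standard one [2], [7]. Upgrading mean-square convergence by means of small increments is in the spirit of second-moment proofs of the strong law of large numbers [5]. Our contribution is to combine these tools into a proof that consists only of Sections III-B and III-C.

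**Notations.** We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean, and $\mathcal P_Y$ is the projection onto a nonempty closed convex set $Y$, which is a non-expansive map. The shrunk set is $Y(\rho)=\{y\in Y:\operatorname{dist}(y,\partial Y)\ge\rho\}$, denoted by $(1-\rho)Y$ in [12]. Constants in $O(\cdot)$ are deterministic and do not depend on the time or the current state. For positive sequences, $a_t=\Theta(b_t)$ means $a_t=O(b_t)$ and $b_t=O(a_t)$.

## II. Nash Equilibrium Seeking Problem

Cluster $i\in[n]$ has $n_i$ agents, and $N=\sum_i n_i$. Its agent $j$ chooses an action $x_i^j\in\Omega_i^j\subseteq\mathbb R$ (see Remark 2 for vector actions). Put $\Omega_i=\prod_j\Omega_i^j$ and $\Omega=\prod_i\Omega_i$. The agent observes only values of a Borel measurable local cost $J_i^j(x)$ at joint actions $x=(x_i,x_{-i})\in\Omega$. The cluster costs and the pseudo-gradient are

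$$J_i=\frac1{n_i}\sum_{j=1}^{n_i}J_i^j,\qquad F=(F_i^j)_{i,j},\qquad F_i^j=\frac{\partial J_i}{\partial x_i^j}.$$

One communication round in cluster $i$ multiplies the vector of values held by its agents by a mixing matrix $W_i$. We number the assumptions as in [12].

**Assumption 1.** *Each $\Omega_i$ is convex, each $J_i$ is continuously differentiable in $x_i$, and there is $\nu>0$ with $\langle F(x)-F(y),x-y\rangle\ge\nu\|x-y\|^2$ for $x,y\in\Omega$.*

**Assumption 2.** *Each $\Omega_i^j$ is compact.*

**Assumption 3.** *$F$ is Lipschitz on $\Omega$.*

**Assumption 4** (not used below). *For some $\gamma<2$, each $J_i(x)$ is $O(\exp\|x\|^\gamma)$ at infinity.*

**Assumption 5.** *There is $\beta\in(0,1)$ such that, for each $i$ and each fixed $u\in\mathbb R^{n_i}$ with average $\bar u$, all entries of $W_i^mu$ equal $\bar u+O(\beta^m)$.*

The following condition is not listed in [12], but is used there (see Remark 1).

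**Assumption 6.** *On $\Omega$, the cluster costs $J_i$ are Lipschitz and the local costs $J_i^j$ are bounded.*

As in [12], we start from the textbook fact [3] that under Assumptions 1–3 the game has a unique Nash equilibrium $x^*$, and that $\langle F(x^*),x-x^*\rangle\ge0$ on $\Omega$. Strong monotonicity then gives

$$\langle F(x),x-x^*\rangle\ge\nu\|x-x^*\|^2,\qquad x\in\Omega.\tag{1}$$

Applying Assumption 5 to the basis vectors and using linearity, we obtain a constant $C$ such that

$$\big|[W_i^mu]_j-\bar u\big|\le C\beta^m\max_l|u_l|\qquad\text{for all } i,j,m,u.\tag{2}$$

We denote by $D$ the diameter of $\Omega$, and by $L$ a common Lipschitz constant of $F,J_1,\dots,J_n$ on $\Omega$.

## III. Zero-Order Gradient Play between Clusters

### A. The Algorithm

We recall the procedure of [12]. Fix $\mu(1)\in\Omega$, and let $z(1),z(2),\dots$ be independent standard Gaussian vectors in $\mathbb R^N$, of which each agent draws her own coordinate. At time $t$ the agents play the state $\mu(t)$ and a perturbed action $x(t)$, and record the differences of their costs:

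$$x(t)=\mathcal P_\Omega\{\mu(t)+\sigma_tz(t)\},\qquad U_i^j(t)=J_i^j(x(t))-J_i^j(\mu(t)).\tag{3}$$

The inner loop applies $m_t$ communication rounds to $U_i(t)=(U_i^j(t))_j$ and produces the estimates

$$d_i^j(t)=[W_i^{m_t}U_i(t)]_j\,\frac{z_i^j(t)}{\sigma_t}.\tag{4}$$

The outer loop updates the state by

$$\mu(t+1)=\mathcal P_{\Omega(\rho_t)}\{\mu(t)-\alpha_td(t)\}.\tag{5}$$

The sets $\Omega(\rho_t)=\prod_{i,j}\Omega_i^j(\rho_t)$ are taken to be nonempty, so that (5) is defined. The parameters are

$$\alpha_t=\frac ct,\quad \sigma_t=\Theta(t^{-s}),\quad \rho_t=\Theta(t^{-r}),\quad m_t=\left\lceil\frac{(1+s)\ln t}{\ln(1/\beta)}\right\rceil,\tag{6}$$

where $c>\frac1{2\nu}$ and $2\le r<s$.

**Remark 1.** Assumption 6 and the exact orders in (6) spell out the setting in which [12] works.

- The second-moment bound [12, Eq. (12)] is taken from [14], where the costs are continuously differentiable in the *joint* action, and hence Lipschitz on $\Omega$.
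- The consensus bound [12, Eq. (14)] has a uniform constant, which presupposes bounded cost differences.
- The orders of $\sigma_t$ and $\rho_t$ are written with $O$ in [12]. The proof there needs $\beta^{m_t}/\sigma_t=O(1/t)$ and $\rho_t/\sigma_t\to\infty$, which do not follow from upper bounds.

Section IV shows that the theorem is false if either half of Assumption 6 is deleted, or if the orders are read as mere upper bounds.

### B. Gradient Estimations

If $\zeta$ is a standard Gaussian variable and $\varphi:\mathbb R\to\mathbb R$ is Lipschitz, integration by parts against the Gaussian density gives

$$\mathbb E\{\varphi(\zeta)\zeta\}=\mathbb E\,\varphi'(\zeta).\tag{7}$$

Let $\mathbb E_t$ denote expectation given $z(1),\dots,z(t-1)$. These vectors determine $\mu(t)$.

**Lemma 1.** *Under Assumptions 1–3, 5, 6 and the choice (6),*

$$\mathbb E_t\|d(t)\|^2=O(1),\qquad \mathbb E_t\,d(t)=F(\mu(t))+O(1/t).$$

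*Proof.* Fix $t\ge2$ and an agent $(i,j)$. Write $\mu=\mu(t)$, $z=z(t)$ and $\partial=\partial/\partial x_i^j$. The function

$$f=J_i\circ\mathcal P_\Omega$$

is $L$-Lipschitz on all of $\mathbb R^N$. The entries of $U_i(t)$ are uniformly bounded, and their average is $f(\mu+\sigma_tz)-f(\mu)$. So, by (2) and (6),

$$d_i^j(t)=\left(\frac{f(\mu+\sigma_tz)-f(\mu)}{\sigma_t}+e\right)z_i^j,\qquad |e|=O\!\left(\frac{\beta^{m_t}}{\sigma_t}\right)=O\!\left(\frac1t\right).\tag{8}$$

Hence $|d_i^j(t)|\le(L\|z\|+O(1))\|z\|$, which proves the first claim.

Applying (7) in the variable $z_i^j$, with the other coordinates of $z$ fixed, we get from (8)

$$\mathbb E_t\,d_i^j(t)=\mathbb E_t\,\partial f(\mu+\sigma_tz)+O(1/t).$$

Since $\mu\in\Omega(\rho_{t-1})$, the open ball of radius $\rho_{t-1}$ about $\mu$ lies in $\Omega$. On this ball $\partial f=F_i^j$, which is $L$-Lipschitz. Moreover, $|\partial f|\le L$ wherever it exists. Therefore

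$$\big|\mathbb E_t\,\partial f(\mu+\sigma_tz)-F_i^j(\mu)\big|\le L\rho_{t-1}+2L\Pr\{\sigma_t\|z\|\ge\rho_{t-1}\}.\tag{9}$$

The first term is $O(t^{-2})$. By Markov's inequality with the exponent $q=1/(s-r)$, the probability is at most $(\sigma_t/\rho_{t-1})^q\,\mathbb E\|z\|^q=O(1/t)$. ∎

### C. Main Result

**Theorem 1** ([12, Theorem 1], without Assumption 4). *Let Assumptions 1–3, 5 and 6 hold, and let $\mu(t)$ be generated by (3)–(6). Then $\mu(t)\to x^*$ almost surely, and*

$$\mathbb E\|\mu(t)-x^*\|^2=O(1/t).$$

*The accuracy $\mathbb E\|\mu(t)-x^*\|^2<\varepsilon$ is reached after $O(\frac1\varepsilon\ln\frac1\varepsilon)$ inner and outer iterations in total.*

*Proof.* Put $V_t=\|\mu(t)-x^*\|^2\le D^2$ and $\bar x_t=\mathcal P_{\Omega(\rho_t)}\{x^*\}$. This projection moves each coordinate by at most $\rho_t$, so $\|\bar x_t-x^*\|\le\sqrt N\rho_t$. The map $y\mapsto\|\mu(t+1)-y\|^2$ is $2D$-Lipschitz on $\Omega$, and $\|\mu(t+1)-\bar x_t\|\le\|\mu(t)-\alpha_td(t)-x^*\|$ by non-expansiveness. Expanding the square gives $V_{t+1}\le V_t+\Delta_t$, where

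$$\Delta_t=-2\alpha_t\langle d(t),\mu(t)-x^*\rangle+\alpha_t^2\|d(t)\|^2+2D\sqrt N\rho_t.\tag{10}$$

*Rate.* Let $a=2\nu c>1$. By Lemma 1, (1) and $\rho_t=O(t^{-2})$, there are a constant $B$ and an integer $t_0\ge a$ such that

$$\mathbb EV_{t+1}\le\Big(1-\frac at\Big)\mathbb EV_t+\frac B{t^2},\qquad t\ge t_0.\tag{11}$$

Take $K=\max\{t_0D^2,\,B/(a-1)\}$. Then $\mathbb EV_t\le K/t$ holds at $t=t_0$, and hence for all $t\ge t_0$ by induction, because

$$\Big(1-\frac at\Big)\frac Kt+\frac B{t^2}\le\frac Kt-\frac K{t^2}\le\frac K{t+1}.$$

*Almost sure convergence.* By (10), the Cauchy–Schwarz inequality and the rate just proved,

$$\mathbb E|\Delta_t|\le2\alpha_t\sqrt{\mathbb E\|d(t)\|^2\;\mathbb EV_t}+O(t^{-2})=O(t^{-3/2}).$$

For every $t$ we have $\limsup_{k\to\infty}V_k\le V_t+\sum_{k\ge t}|\Delta_k|$, and the right-hand side has expectation $O(t^{-1/2})$. Letting $t\to\infty$ gives $\mathbb E\limsup_kV_k=0$. Thus $V_k\to0$ almost surely.

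*Complexity.* Any integer $T>\max\{t_0,K/\varepsilon\}$ gives $\mathbb EV_T<\varepsilon$, and computing $\mu(T)$ takes $\sum_{t<T}(1+m_t)=O(T\ln T)$ iterations. ∎

This completes the proof. The next two remarks cover variants of the setting that [12] mentions.

**Remark 2** (vector actions and other protocols). Let the $\Omega_i^j$ be compact convex sets of any dimension. The proof of Lemma 1 applies unchanged to each coordinate. In Theorem 1 only the bound on $\|\bar x_t-x^*\|$ changes. Fix $y\in\Omega(\rho_1)$. Once $\lambda=\rho_t/\rho_1\le1$, convexity gives $(1-\lambda)x^*+\lambda y\in\Omega(\rho_t)$, so $\|\bar x_t-x^*\|\le D\rho_t/\rho_1$.

Communication enters only through (2). So $W_i^m$ may be replaced by any geometrically convergent averaging protocol that is linear in the initial values, such as push-sum.

**Remark 3** (smaller margins). For scalar actions, the lower bound on $\rho_t$ can be relaxed to $\rho_t/\sigma_t\to\infty$, the hypothesis of [12, Lemma 1]. Let $b=|\mathbb E_td_i^j(t)-F_i^j(\mu(t))|$ and $u=|\mu_i^j(t)-(x^*)_i^j|$. By (9), $b=o(1)$ uniformly.

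Note that $\partial f(y)=F_i^j(\mathcal P_\Omega y)$ whenever $y_i^j$ is interior to $\Omega_i^j$. If $\mu_i^j(t)$ is at least $1/t$ away from both endpoints of $\Omega_i^j$, then (9) therefore holds with $1/t$ in place of $\rho_{t-1}$, and $b=O(1/t)$. Otherwise, either the nearby endpoint is $(x^*)_i^j$ and $u\le1/t$, or $u$ exceeds a fixed positive constant for large $t$.

In all cases $bu\le O(1/t)+o(1)u^2$. So (11) holds for large $t$ with any $a\in(1,2\nu c)$, and the rest of the proof is the same.

## IV. Examples

This section justifies the last sentence of Remark 1. It plays no part in the proof of Theorem 1.

Cluster 1 has two agents with action sets $[-1,1]$, and cluster 2 has one agent with action set $[0,1]$. Let

$$J_1^{1},J_1^{2}=\tfrac12\|x_1\|^2+g(x_2)\pm h(x_2),\qquad J_2=\tfrac12(x_2)^2+x_2,\qquad W_1=\tfrac14\begin{pmatrix}3&1\\1&3\end{pmatrix}.$$

Then $F(x)=(x_1,x_2+1)$, $x^*=0$, $\nu=1$ and $\beta=\frac12$. Take $c=1$, $r=2$, $s=3$, $m_t$ as in (6), $\rho_t=t^{-p}/4$ and $\sigma_t=\rho_t/t$. The functions $g(u)$ and $h(u)$ vanish for $u\le0$ and are given for $u>0$ in the table.

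| Case | $g(u)$ | $h(u)$ | $p$ | Only condition violated |
|---|---|---|---|---|
| (a) | $\sqrt u$ | $0$ | $2$ | Lipschitz cluster costs |
| (b) | $0$ | $-u^{-2}$ | $2$ | bounded local costs |
| (c) | $0$ | $\sqrt u$ | $10$ | lower bounds in (6) |

In all three cases Assumptions 1–5 hold, $\sigma_t=O(t^{-s})$ and $\rho_t=O(t^{-r})$.

**Proposition 1.** *In each case, $\mu(t)$ does not converge to $x^*$ in probability.*

*Proof.* Suppose that it does. For $t\ge2$ let $A_t=\{z(t)\in[1,2]^3\}$. These events are independent and have a common probability $\theta>0$. On $A_t$ the projection in (3) is inactive, since $2\sigma_t\le\rho_{t-1}$. As $J_2'\ge1$ on $[0,1]$, we always have $d_2(t)\ge\mathbf 1_{A_t}$. Hence

$$\mu_2(t+1)=\max\{\rho_t,\ \mu_2(t)-d_2(t)/t\}\le\mu_2(t).$$

If $\mu_2(2t)>\rho_t$, this maximum is attained by its second entry at all times $t,\dots,2t-1$. In that case $\mu_2(t)\ge\frac1{2t}\sum_{k=t}^{2t-1}\mathbf 1_{A_k}$. The left side tends to $0$ in probability and the right side to $\theta/2$. So the event $G_t=\{\mu_2(2t)\le\rho_t\}$ has probability tending to $1$.

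Put $\psi_t=g+\beta^{m_{2t}}h$. Since $\beta^{m_{2t}}\ge t^{-4}/32$, in each case there is $\kappa>0$ with $\psi_t'\ge\kappa t$ on $(0,2\rho_t]$. At time $2t$, the inner loop gives the first agent of cluster 1 the increment of $\frac12\|x_1\|^2+\psi_t(x_2)$ from $\mu(2t)$ to $x(2t)$. On $G_t\cap A_{2t}$ we have $0<\mu_2(2t)<x_2(2t)\le2\rho_t$, so this increment is at least $(\kappa t-4)\sigma_{2t}$. For large $t$ it follows that $d_1^1(2t)\ge\kappa t/2$ and

$$\mu_1^1(2t+1)\le\max\{-\tfrac34,\ \mu_1^1(2t)-\tfrac\kappa4\}.$$

Since $\Pr(G_t\cap A_{2t})\to\theta>0$, this contradicts $\mu_1^1(t)\to0$ in probability. ∎

## V. Conclusion

The convergence theorem of [12] follows from one integration by parts and one pathwise inequality. The inequality is used twice, first for the rate and then for almost sure convergence. The argument involves the costs only on the action set, so their behavior at infinity is irrelevant. It would be interesting to see whether the single-time-scale variant proposed as future work in [12] admits an equally direct analysis.

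## References

[1] A. Agarwal, O. Dekel, and L. Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. In *Proc. 23rd Conference on Learning Theory (COLT)*, 2010.

[2] K. L. Chung. On a stochastic approximation method. *Annals of Mathematical Statistics*, 25(3):463–483, 1954.

[3] F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[4] G. Galvan, M. Sciandrone, and S. Lucidi. A parameter-free unconstrained reformulation for nonsmooth problems with convex constraints. *Computational Optimization and Applications*, 80:33–53, 2021.

[5] R. Lyons. Strong laws of large numbers for weakly correlated random variables. *Michigan Mathematical Journal*, 35(3):353–359, 1988.

[6] M. Meng and X. Li. On the linear convergence of distributed Nash equilibrium seeking for multi-cluster games under partial-decision information. arXiv:2005.06923, 2020.

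[7] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19(4):1574–1609, 2009.

[8] Yu. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17(2):527–566, 2017.

[9] Y. Pang and G. Hu. Nash equilibrium seeking in N-coalition games via a gradient-free method. arXiv:2008.12909, 2020.

[10] B. T. Polyak. *Introduction to Optimization*. Optimization Software, 1987.

[11] C. M. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9(6):1135–1151, 1981.

[12] T. Tatarenko. Fully distributed Nash equilibrium seeking in n-cluster games with zero-order information. In *Proc. 63rd IEEE Conference on Decision and Control (CDC)*, 2024.

[13] T. Tatarenko and M. Kamgarpour. Bandit learning in convex non-strictly monotone games. arXiv:2009.04258, 2023.

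[14] T. Tatarenko and M. Kamgarpour. Convergence rate of learning a strongly variationally stable equilibrium. In *Proc. European Control Conference*, 2024. arXiv:2304.02355.

[15] T. Tatarenko and M. Kamgarpour. Payoff-based learning of Nash equilibria in merely monotone games. *IEEE Transactions on Control of Network Systems*, 2024.

[16] T. Tatarenko and M. Kamgarpour. Convergence rate of generalized Nash equilibrium learning in strongly monotone games with linear constraints. arXiv:2507.12112, 2025.

[17] T. Tatarenko, J. Zimmermann, and J. Adamy. Gradient play in n-cluster games with zero-order information. In *Proc. 60th IEEE Conference on Decision and Control (CDC)*, pages 3104–3109, 2021.
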